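# Minimax Online Learning of Covariance and Mean Change Rates under Arbitrary Sampling Frequencies

Claude

*Autonomous unpublished manuscript*

This paper improves Theorems 1 and 2 of Kong, Yu, Tong and Wang (2026), hereafter KYTW. Those theorems give the limit laws of online local quadratic estimators of the change rates $\mu^{(1)}$ and $\gamma^{(1,0)}$. We find the pointwise minimax rate for both targets, without logarithmic gaps, for **every** sequence of sampling frequencies. A one-pass estimator attains this rate, and we prove its asymptotic normality. Rough processes, which KYTW leave open, are included.

The new rate is never slower than that of KYTW. It can be faster by a power of the sample size, even after their subject weights and bandwidth are optimized. For instance, take $n$ Gaussian curves with three times differentiable mean and covariance, of which $n^{1/2}$ are densely sampled and the rest have two measurements each. For $\gamma^{(1,0)}(s,t)$ with $s\ne t$, either group alone gives squared error of order $n^{-1/2}$, and so does the optimally weighted pooled smoother. Our estimator has squared error of order $n^{-5/8}$, and no estimator does better.

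Section 1 lists the assumptions, Section 2 constructs the estimators, and Section 3 states three theorems. Section 4 gives explicit rates and compares them with earlier work. Section 5 contains three lemmas, and Sections 6–9 contain the remaining proofs.

## 1. Assumptions

Number the subjects in order of arrival; their grouping into blocks will be irrelevant. The data are
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,$$
where $X=\mu+\Phi$ is a measurable process on $[0,1]$ with mean $\mu$ and covariance $\gamma$. Put $\kappa(u,v)=\gamma(u,v)+\mu(u)\mu(v)$. Fix $s,t\in(0,1)$ and constants
$$\alpha>1,\qquad 0<\beta<\alpha,\qquad \beta\ne1,\qquad q\ge2,\qquad B\ge1 .$$

A possibly random function $F$ on $[0,1]$ or $[0,1]^2$ is *$\nu$-regular at $x$ in $L^p$* if
$$\|F(u)-\pi(u)\|_p\le B|u-x|^\nu\quad\text{for all }u,$$
for some polynomial $\pi$ in $u-x$ of total degree less than $\nu$ whose coefficients have $L^p$ norm at most $B$. Up to a change of $B$, regularity passes to smaller $\nu$, to sums, and to products of two factors that are regular in $L^{2p}$.

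**Assumption 1.** (Time points and noises)

(1.1) *The $X_i$ are independent copies of $X$. The $T_{ij}$ are i.i.d. with an unknown density $f$ satisfying $B^{-1}\le f\le B$. The $\epsilon_{ij}$ are i.i.d. with mean zero and variance $\sigma^2$. The three families are independent.*

(1.2) *The $m_i$ are nonrandom positive integers and may depend on $n$. When the target is $\gamma^{(1,0)}(s,t)$ with $s\ne t$, all $m_i\ge2$.*

**Assumption 2.** (Mean function)

(2.1) *At $s$, the function $\mu$ is $\alpha$-regular and $X$ is $\beta$-regular in $L^q$. Also $\|\epsilon\|_q\le B$.*

**Assumption 3.** (Covariance function)

(3.1) *Assumption 2 holds at both $s$ and $t$, with $2q$ in place of $q$.*

(3.2) *$\gamma$ is $\alpha$-regular at $(s,t)$.*

**Remark:** The setting of KYTW has $\alpha=3$. A $C^3$ covariance gives $E\{\Phi^{(1)}(u)-\Phi^{(1)}(s)\}^2\le C|u-s|$, so $X$ is $3/2$-regular in $L^2$, and in every $L^p$ if it is Gaussian. If $\Phi^{(1)}$ is bounded by a constant, as we read their Assumption (1.5), interpolation between $L^2$ and $L^\infty$ gives regularity $1+1/p$ in $L^p$ for $2\le p\le6$. Their conditions for the covariance then imply Assumption 3 with $(q,\beta)=(2,5/4)$ and with $(q,\beta)=(3,7/6)$.

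We do not need their smoothness of $f$, their growth conditions (3.1), (3.2), (4.1) and (4.2), or their block condition (5.1). Off the diagonal, Brownian motion is covered with $\beta=1/2$, and the Poisson process with $\beta=1/(2q)$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or the $m_i$, and $\asymp$ means equality up to such constants.

## 2. Online Estimators and Bandwidth Selection

We write a local polynomial fit as a telescoping sum over dyadic bandwidths and give each increment its own subject weights. The telescoping device comes from multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Its two-index form comes from Haji-Ali, Nobile and Tempone (2016).

**(a) Weights.** Add a fictitious subject $i=0$ with $m_0=\infty$ and all statistics equal to zero; it shrinks poorly determined increments. For $l,k\ge0$, put $h_l=2^{-l}$ and
$$a_{il}=\min(h_l^{-2\beta},m_ih_l),\qquad c_{ilk}=h_l^2a_{il}a_{ik},\qquad V_{lk}=\Big(\sum_{i=0}^nc_{ilk}\Big)^{-1},\qquad w_{ilk}=V_{lk}c_{ilk}.$$
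Note that $a_{i0}=1$. Subject $i$ is *sparse at level $l$* if $m_ih_l<h_l^{-2\beta}$, in which case it is sparse at all higher levels too.

**(b) Bandwidths and rates.** With $Q_l=\sum_{k\le l}V_{lk}$, define
$$J_\mu=\max\{l:V_{l0}\le h_l^{2\alpha-2}\},\qquad J_\gamma=\max\{l:Q_l\le h_l^{2\alpha-2}\},$$
$$R_\mu=\sum_{l\le J_\mu}V_{l0},\qquad R_\gamma=R_\mu+Q_{J_\gamma}.$$

The ratio $a_{i,l+1}/a_{il}$ lies in $[1/2,4^\beta]$ and is nonincreasing in $l$. Hence neighbouring $V_{lk}$ have bounded ratios. Also, $h_l^{2-2\alpha}V_{l0}$ and $h_l^{2-2\alpha}Q_l$ grow at each step by a factor between $4^{\alpha-\beta}$ and $C$. It follows that $0\le J_\gamma\le J_\mu<\infty$ and
$$V_{l0}\le h_l^{2\alpha-2}\ \ (l\le J_\mu),\qquad V_{J_\mu0}\asymp h_{J_\mu}^{2\alpha-2},\qquad Q_{J_\gamma}\asymp h_{J_\gamma}^{2\alpha-2}.\tag{1}$$
For fixed $l,k$ we have $V_{lk}=O(1/n)$. Thus $J_\gamma\to\infty$ and $R_\gamma\to0$ as $n\to\infty$, uniformly in the $m_i$. Finally, $w_{0lk}$ is symmetric and nondecreasing in $l$ and $k$, and
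$$w_{0J0}\le h_J^{2\alpha-2\beta}\ \ (J\le J_\mu),\qquad w_{0JJ}\le h_J^{2\alpha-4\beta}\ \ (J=J_\gamma).\tag{2}$$

**(c) Kernels.** Let $\mathcal I_l(x)=[x-\delta h_l,x+\delta h_l]$. Here $\delta>0$ is fixed so that $\mathcal I_0(s)$ and $\mathcal I_0(t)$ lie in $[0,1]$ and are disjoint if $s\neq t$. For $x\in\{s,t\}$, $D=\lceil\alpha\rceil-1$ and $z=(u-x)/h_l$, let
$$P_l(u)=(1,z,\dots,z^D)^\top 1\{u\in\mathcal I_l(x)\},\qquad G_l=h_l^{-1}E\{P_l(T)P_l(T)^\top\},$$
$$K_l^r(u)=h_l^{-1-r}\mathbf e_r^\top G_l^{-1}P_l(u),\qquad r=0,1,$$
where $\mathbf e_0,\mathbf e_1$ are the first two unit vectors. The eigenvalues of $G_l$ lie in $[c,C]$. Writing $\langle g,F\rangle=\int gFf$, we have
$$\langle K_l^r,\pi\rangle=\pi^{(r)}(x)\quad\text{for polynomials $\pi$ of degree at most }D.\tag{3}$$

With $K_{-1}^r=0$, put $\psi_l=K_l^1-K_{l-1}^1$ at $x=s$ and $\varphi_k=K_k^0-K_{k-1}^0$ at $x=t$. A tilde on a kernel means that $G_l^{-1}$ is replaced by the Moore–Penrose inverse of
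$$\tilde G_l=\Big(\sum_{i=1}^na_{il}\Big)^{-1}\sum_{i=1}^n\frac{a_{il}}{m_ih_l}\sum_jP_l(T_{ij})P_l(T_{ij})^\top .$$

**(d) Estimators.** Define
$$Z_i(g)=\frac1{m_i}\sum_jg(T_{ij})Y_{ij},\qquad U_i(g_1,g_2)=\frac1{m_i(m_i-1)}\sum_{j\ne j'}g_1(T_{ij})g_2(T_{ij'})Y_{ij}Y_{ij'},$$
and, for a given $J$,
$$\tilde\mu^{(1)}=\sum_{l\le J}\sum_{i=1}^nw_{il0}Z_i(\tilde\psi_l),\quad \tilde\mu=\sum_{k\le J}\sum_{i=1}^nw_{i0k}Z_i(\tilde\varphi_k),\quad \tilde\kappa^{(1,0)}=\sum_{l,k\le J}\sum_{i=1}^nw_{ilk}U_i(\tilde\psi_l,\tilde\varphi_k).\tag{4}$$
When $s=t$, let $\tilde\kappa^{(1,0)}$ instead be the first statistic in (4), computed from the responses $Y_{ij}^2/2$. KYTW smooth squares in a similar way in a pilot step of their bandwidth selector. We consider three problems.

| Problem | Target $\theta$ | Estimator $\tilde\theta$ | $J$ | $R$ | Assumptions |
|---|---|---|---|---|---|
| (M) | $\mu^{(1)}(s)$ | $\tilde\mu^{(1)}$ | $J_\mu$ | $R_\mu$ | 1, 2 |
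| (C) | $\gamma^{(1,0)}(s,t)$, $s\ne t$ | $\tilde\kappa^{(1,0)}-\tilde\mu^{(1)}\tilde\mu$ | $J_\gamma$ | $R_\gamma$ | 1, 3 |
| (D) | $\gamma^{(1,0)}(s,t)$, $s=t$ | $\tilde\kappa^{(1,0)}-\tilde\mu^{(1)}\tilde\mu$ | $J_\mu$ | $R_\mu$ | 1, 3 |

**(e) Online updating.** The normalizations, the matrix inverses and $J$ are needed only when an estimate is requested. It therefore suffices to store the numerators of the $\tilde G_l$ and the running sums
$$\sum_{i\ge1}a_{il}Z_i(P_{l'}),\qquad \sum_{i\ge1}a_{il}a_{ik}U_i(P_{l'},P_{k'}^\top),\qquad \sum_{i\ge1}a_{il}a_{ik},$$
for $l'\in\{l-1,l\}$ and $k'\in\{k-1,k\}$.

Let $M=\sum_{i\ge1} m_i$. Since $a_{il}=m_ih_l$ for $l\ge\log_2M$, the last array is determined by its entries with $l,k\le\lceil\log_2M\rceil$. Each of the other sums is zero until a time point falls in its window. All windows of level at least $3\log_2M$ are empty, except with probability $O(M^{-2})$.

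Outside that event, one pass computes (4) exactly. It stores $O(\log M)$ numbers in (M) and (D), and $O(\log^2M)$ numbers in (C). The length of the stream need not be known.

## 3. Theorems for Mean and Covariance Functions

Each theorem applies to all three problems, under the assumptions in the table.

**Theorem 1.** *As $n\to\infty$, uniformly over the admissible laws and over $m_1,\dots,m_n$,*
$$\tilde\theta-\theta=b_n+\sum_{i=1}^nL_i+o_p(R^{1/2}).$$
*Here $b_n$ is nonrandom and $L_i$ is a centered function of the data of subject $i$; both are given in Section 6. With $\Gamma_n=\sum_i\operatorname{Var}(L_i)$, we have $b_n^2+\Gamma_n\le CR$ for large $n$. In particular, $\tilde\theta-\theta=O_p(R^{1/2})$ uniformly.*

**Theorem 2.** *In problem (D), suppose that $\beta\ge\alpha/2$. For all $n$ and $m_1,\dots,m_n$, and for every estimator $\hat\theta$, online or offline, there is an admissible law with $f\equiv1$ and Gaussian $X$ and $\epsilon$ such that*
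$$\Pr(|\hat\theta-\theta|\ge cR^{1/2})\ge1/4 .$$
*If $(\alpha,\beta)=(3,3/2)$, this law can be chosen so that $\mu$ and $\gamma$ are smooth and their third derivatives are bounded by $B$ everywhere.*

Thus $R^{1/2}$ is the minimax rate. With $(\alpha,\beta)=(3,3/2)$, it is also the minimax rate for Gaussian curves under the global smoothness conditions of KYTW.

**Theorem 3.** *Fix an admissible law with $q>2$. In problem (C), suppose that $w_{0JJ}=O(h_J^\varepsilon)$ for some $\varepsilon>0$; by (2), this holds for all $m_i$ when $\beta<\alpha/2$.*

(i) *If $\liminf\Gamma_n/R>0$, then*
$$\Gamma_n^{-1/2}(\tilde\theta-\theta-b_n)\xrightarrow{d}N(0,1).$$

(ii) *Let $\beta>1$ and $\sigma>0$. Put $\Psi=\Phi^{(1)}(s)$ in (M) and $\Psi=\Phi^{(1)}(s)\Phi(t)$ in (C), where $\Phi^{(1)}$ is the mean square derivative. If $\operatorname{Var}(\Psi)>0$, then $\liminf\Gamma_n/R>0$ in that problem, for every choice of the $m_i$.*

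## 4. Corollaries for Sampling Schemes

**Corollary 1.** *Let all $m_i=m$, and put $\bar\beta=\max(\beta,\alpha/2)$. As $n\to\infty$,*
$$R_\mu\asymp(nm)^{-\frac{2\alpha-2}{2\alpha+1}}+n^{-\frac{\alpha-1}{\alpha-\beta}}+n^{-1},\qquad R_\gamma\asymp R_\mu+(nm^2)^{-\frac{2\bar\beta}{2\bar\beta+1}\cdot\frac{\alpha-1}{\alpha}} .$$

For $\alpha=3$ and $1<\beta\le3/2$, this gives
$$R_\gamma\asymp(nm^2)^{-1/2}+(nm)^{-4/7}+n^{-1},$$
with transitions at $m\asymp n^{1/6}$ and $m\asymp n^{3/4}$. On the diagonal the first term disappears. For bounded $m$, the squared error there drops from $n^{-1/2}$ in KYTW to $n^{-4/7}$.

We next compare rates for unequal $m_i$. At bandwidth $h$, the variances in Theorems 1 and 2 of KYTW have the orders
$$\sum_i\frac{\omega_i^2}{\min(1,m_ih^3)}\qquad\text{and}\qquad\sum_i\frac{\omega_i^2}{\min(1,m_ih^3,m_i^2h^4)};$$
see Sections S7 and S8 of their supplement. The weights $\omega_i$ sum to one and are proportional to $m_i$ and $m_i(m_i-1)$, respectively. Adding the squared bias and minimizing over all weights and bandwidths yields the benchmarks
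$$\bar R_\mu=\inf_{0<h\le1}\{h^{2\alpha-2}+1/N_\mu(h)\},\qquad \bar R_\gamma=\inf_{0<h\le1}\{h^{2\alpha-2}+1/N_\gamma(h)\},$$
where $N_\mu(h)=\sum_{i=1}^n\min(1,m_ih^3)$ and $N_\gamma(h)=\sum_{i=1}^n\min(1,m_ih^3,m_i^2h^4)$. This is the optimal weighting of Zhang and Wang (2018), applied to derivatives.

**Corollary 2.** *Let $\beta>1$.*

(i) *For all $m_1,\dots,m_n$, we have $R_\mu\le C\bar R_\mu$ and $R_\gamma\le C\bar R_\gamma$.*

(ii) *Let $(2\alpha-2\beta)/(2\alpha+1)\le\vartheta<1$. Suppose that $n_1\asymp n^\vartheta$ subjects have $m_i\ge n_1^{(2\beta+1)/(2\alpha-2\beta)}$ and the others have $m_i=2$. Then*
$$R_\mu\asymp R_\gamma\asymp n^{-\vartheta-(1-\vartheta)\frac{2\beta-2}{2\beta+1}},$$
*whereas*
$$\bar R_\mu\ge cn^{-\max\{\vartheta,\frac{2\alpha-2}{2\alpha+1}\}},\qquad \bar R_\gamma\ge cn^{-\max\{\vartheta,\frac{\alpha-1}{\alpha+1}\}}.$$

The opening example is $(\alpha,\beta,\vartheta)=(3,3/2,1/2)$. For $\alpha=3$ and $\vartheta\ge4/7$, both rates improve polynomially for every $\beta\in(1,3)$.

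**Remark:** Zhang and Wang (2016) analysed local linear smoothers with one weight per subject. Dai, Müller and Tao (2018) and Sharghi Ghale-Joogh and Hosseini-Nasab (2021) obtained rates for derivative smoothers. The minimax theory of Cai and Yuan (2011) for the mean summarizes the $m_i$ by their harmonic mean. Berger and Holzmann (2025) found the rough-path exponent $(\alpha-1)/(\alpha-\beta)$, with nearly matching bounds, for mean derivatives on a common grid.

For the covariance function itself, Gupta and Sriperumbudur (2026) and Yan and Yao (2026) give minimax rates. Cai, Li and Hu (2026) give Gaussian approximations when the largest $m_i^2$ is comparable to the average. To our knowledge, none of these works determines the optimal rate for $\gamma^{(1,0)}$ at given unequal $m_i$.

Our results are pointwise, use known $\alpha$ and $\beta$, and omit $\beta=1$. They concern orders rather than leading constants, so they do not sharpen the efficiency constants in Theorem 4 of KYTW. Our storage per point also grows logarithmically, while theirs is bounded.

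## 5. Lemmas and Their Proofs

Call a nonrandom function $g$ *of level $l$* if

- it vanishes outside $\mathcal I=\mathcal I_{\max(l-1,0)}(x)$ and satisfies $|g|\le C/h_l$, and
- $\|\langle g,X\rangle\|\le Ch_l^\beta$ in the norm in which $X$ is assumed regular.

By (3), $h_l\psi_l$ and $\varphi_l$ annihilate polynomials of degree at most $D$ when $l\geq1$. They are therefore of level $l$; the case $l=0$ is trivial. The coordinates of $h_l^{\beta-1}P_l$ and $h_l^{\beta-1}P_{l-1}$ are also of level $l$.

**Lemma 1.** *Let $g_1,g_2$ be of levels $l,k$, and put $\tau_{il}=a_{il}^{-1/2}\min(a_{il},1)^{1/q-1/2}$. Then*
$$\|Z_i(g_1)\|_q\le C\tau_{il},\qquad |EZ_i(g_1)|\le Ch_l^\beta .$$
*Under Assumption 3 and for $m_i\ge2$,*
$$\|U_i(g_1,g_2)\|_q\le C\tau_{il}\tau_{ik},\qquad |EU_i(g_1,g_2)|\le Ch_l^\beta h_k^\beta .$$

*Proof.* The expectations equal $E\langle g_1,X\rangle$ and $E\{\langle g_1,X\rangle\langle g_2,X\rangle\}$, which gives their bounds.

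The inequality of Rosenthal (1970) states that i.i.d. centered variables satisfy
$$\Big\|\sum_{j\le m}\xi_j\Big\|_q\le C(m^{1/2}\|\xi_1\|_2+m^{1/q}\|\xi_1\|_q).$$
Put $H=1+(|\mathcal I|^{-1}\int_{\mathcal I}|X_i|^q)^{1/q}$. Given $X_i$, the variables $g_1(T_{ij})Y_{ij}$ are i.i.d. with mean $\langle g_1,X_i\rangle$. Their $p$th absolute moments are at most $Ch_l^{1-p}H^p$ for $p=2,q$. With $y=m_ih_l$, we obtain
$$\{E(|Z_i(g_1)|^q\mid X_i)\}^{1/q}\le|\langle g_1,X_i\rangle|+CH(y^{-1/2}+y^{1/q-1}).\tag{5}$$
Checking $y\ge1$ and $y<1$ separately shows that $h_l^\beta$, $y^{-1/2}$ and $y^{1/q-1}$ are all at most $\tau_{il}$. By Jensen's inequality, the right side of (5) has $L^q$ norm at most $C\tau_{il}$. Under Assumption 3 the same holds in $L^{2q}$.

Finally, split the measurements into two sets of sizes $\lfloor m_i/2\rfloor$ and $\lceil m_i/2\rceil$. Multiply the average of $g_1(T)Y$ over the first set by the average of $g_2(T)Y$ over the second. The mean of this product over all splits is $U_i(g_1,g_2)$. The two factors are independent given $X_i$, so (5) and the Cauchy–Schwarz inequality finish the proof. ∎

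The lemma also holds with $q$ replaced by $2$. In problem (D), its first part applies to the responses $Y^2/2$ by the same proof. One replaces $X$ by $(X^2+\sigma^2)/2$, which is $\beta$-regular in $L^q$.

The next lemma is used in both the upper and the lower bound, and it is the reason no logarithm is lost. For a set $\Lambda$ of pairs $\lambda=(l,k)$, write
$$V(\Lambda)=\sum_{\lambda\in\Lambda}V_\lambda,\qquad \mathcal N(\Lambda)^2=\sum_{i=0}^n\Big(\sum_{\lambda\in\Lambda}V_\lambda c_{i\lambda}^{1/2}\Big)^2 .$$

**Lemma 2.** (i) *If $\Lambda$ lies in one row or one column, then $\mathcal N(\Lambda)^2\le CV(\Lambda)$.*

(ii) *If $\Lambda=\{0,\dots,J_\gamma\}^2$, then $V(\Lambda)+\mathcal N(\Lambda)^2\le CR_\gamma$.*

*Proof.* (i) For each $i$, split $\Lambda$ into two parts according to whether subject $i$ is sparse at the varying index. On each part $c_{i\lambda}$ is geometric. The ratio is $4^{\beta-1}$ or $1/8$ if $l$ varies, and $4^\beta$ or $1/2$ if $k$ varies. Since $\beta\ne1$, there is $\rho<1$ such that, for $\lambda,\lambda'$ in the same part,
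$$(c_{i\lambda}c_{i\lambda'})^{1/2}\le\rho^{|\lambda-\lambda'|}(c_{i\lambda}+c_{i\lambda'}).$$
Using $\sum_ic_{i\lambda}=1/V_\lambda$, we get
$$\mathcal N(\Lambda)^2\le2\sum_{\lambda,\lambda'\in\Lambda}\rho^{|\lambda-\lambda'|}(V_\lambda+V_{\lambda'})\le CV(\Lambda).$$

(ii) Write $J=J_\gamma$. If $l<k$, interchanging $l$ and $k$ increases both $V_{lk}$ and $V_{lk}c_{ilk}^{1/2}$. It thus suffices to treat the triangle $k\le l\le J$.

For $1\le k\le l$, monotonicity of $a_{i,l+1}/a_{il}$ gives $a_{i,l+1}a_{i,k-1}\le a_{il}a_{ik}$. Hence
$$V_{lk}\le V_{l+1,k-1}/4.$$
Let $\Lambda_d$ be the subset of the triangle where $\min(k,J-l)=d$. The map $(l,k)\mapsto(l+d,k-d)$ sends $\Lambda_d$ injectively into $\Lambda_0$. Therefore $V(\Lambda_d)\le4^{-d}V(\Lambda_0)\le4^{-d}R_\gamma$.

Each $\Lambda_d$ is the union of a row segment and a column segment, and $\mathcal N$ is subadditive. Part (i) gives $\mathcal N(\Lambda_d)\le C2^{-d}R_\gamma^{1/2}$. Now sum over $d$. ∎

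Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[-\delta,\delta]$ and equal to one on $[-\delta/2,\delta/2]$.

**Lemma 3.** *Let $\omega(z)$ be a monomial $z^{\mathbf j}$ of degree $j$ in one or two variables, multiplied by $\chi$ in each variable. If $0<\nu\ne j$ and $\|A_l\|_p\le h_l^\nu$, then $\sum_{l\le J}A_l\,\omega\{(u-x)/h_l\}$ is $\nu$-regular at $x$ in $L^p$, with a constant independent of $J$.*

*Proof.* If $\nu<j$, take the zero polynomial; only terms with $h_l\ge c|u-x|$ are nonzero. If $\nu>j$, subtract $(u-x)^{\mathbf j}\sum_lA_lh_l^{-j}$; only terms with $h_l\le C|u-x|$ remain. In either case the remaining terms have norms at most $|u-x|^jh_l^{\nu-j}$. These sum to at most $C|u-x|^\nu$. ∎

## 6. Proof of Theorem 1

Let $S$ be one of the three statistics in (4), and let $\theta_S$ be its target $\mu^{(1)}(s)$, $\mu(t)$ or $\kappa^{(1,0)}(s,t)$. Write $S=\sum_{\lambda\in\Lambda}\sum_iw_{i\lambda}\tilde Z_{i\lambda}$, where $\Lambda$ is a row, a column or the square. By (1), Lemma 2 and $V_{0k}\le V_{k0}$,
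$$h_J^{2\alpha-2}+V(\Lambda)+\mathcal N(\Lambda)^2\le CR,\qquad \sum_{\lambda\in\Lambda}V_\lambda^{1/2}\le C(J+1)R^{1/2}.\tag{6}$$

Let $Z_{i\lambda}$ be $\tilde Z_{i\lambda}$ with the true kernels, and let $\theta_\lambda=EZ_{i\lambda}$. This expectation is a linear or bilinear functional of the kernels. Let $\tilde\theta_\lambda$ be the value of that functional at the estimated kernels. With $Z_{0\lambda}=\tilde Z_{0\lambda}=0$,
$$S=\sum_\lambda\tilde\theta_\lambda+\sum_\lambda\sum_{i=0}^nw_{i\lambda}(\tilde Z_{i\lambda}-\tilde\theta_\lambda).\tag{7}$$
Lemma 1 and independence give
$$\|Z_{i\lambda}-\theta_\lambda\|_2\le Cc_{i\lambda}^{-1/2}\ \ (0\le i\le n),\qquad \Big\|\sum_{i=0}^nw_{i\lambda}(Z_{i\lambda}-\theta_\lambda)\Big\|_2\le CV_\lambda^{1/2}.\tag{8}$$
These bounds persist when $h_l\psi_l$ and $\varphi_k$ are replaced by other functions of levels $l$ and $k$.

We first remove the tildes from the second sum in (7). For large $n$, (2) gives $w_{0l0}\le1/2$ for all $l\le J$, so
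$$E\|\tilde G_l-G_l\|^2\le C\sum_{i=1}^n\frac{w_{il0}^2}{m_ih_l}\le Ch_l^2V_{l0}=Ch_l^{2\beta}w_{0l0}.\tag{9}$$
Let $\eta$ be the maximum of $h_l^{-\beta}\|\tilde G_l-G_l\|$ over $l\le J$ and $x\in\{s,t\}$. Then $E\eta^2\le C(J+1)h_J^{2\alpha-2\beta}\to0$.

When $\eta$ is small, $\|\tilde G_l^{-1}-G_l^{-1}\|\le Ch_l^\beta\eta$. Thus $h_l(\tilde\psi_l-\psi_l)$ and $\tilde\varphi_l-\varphi_l$ are linear combinations of the coordinates of $h_l^{\beta-1}P_l$ and $h_l^{\beta-1}P_{l-1}$, with coefficients bounded by $C\eta$. Expand by linearity or bilinearity, and apply (8) to these nonrandom functions. By (6), removing the tildes changes the second sum in (7) by
$$\eta\cdot O_p\Big(\sum_\lambda V_\lambda^{1/2}\Big)=O_p\{(J+1)^{3/2}h_J^{\alpha-\beta}R^{1/2}\}=o_p(R^{1/2}).$$

The first sum in (7) telescopes. It has one of the forms
$$h_J^{-r}\mathbf e_r^\top\tilde G_J^{-1}v\qquad\text{or}\qquad h_J^{-1}\mathbf e_1^\top\tilde G_J(s)^{-1}A\,\tilde G_J(t)^{-1}\mathbf e_0,$$
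where the vector $v$ and the matrix $A$ are nonrandom and bounded. By (9) and (2), $\|\tilde G_J-G_J\|=O_p(h_J^\alpha)$, and so
$$\tilde G_J^{-1}=G_J^{-1}-G_J^{-1}(\tilde G_J-G_J)G_J^{-1}+O_p(h_J^{2\alpha}).$$
Consequently,
$$\sum_\lambda\tilde\theta_\lambda=\sum_\lambda\theta_\lambda+\sum_{i=1}^n\Delta_i+O_p(h_J^{2\alpha-1}),$$
where $\Delta_i$ is the centered contribution of subject $i$ to the linear term. The remainder is $o_p(R^{1/2})$. The variable $\Delta_i$ depends only on the time points, and Rosenthal's inequality gives
$$\|\Delta_i\|_q\le Cw_{iJ0}h_J^{-1}\tau_{iJ},\qquad\sum_i\operatorname{Var}(\Delta_i)\le CV_{J0}\le CR.\tag{10}$$

By (3) and the $\alpha$-regularity of $\mu$ and $\kappa$,
$$\Big|\sum_\lambda\theta_\lambda-\theta_S\Big|\le Ch_J^{\alpha-1}.$$
In (D) we use here that $\{\kappa(u,u)+\sigma^2\}/2$ is $\alpha$-regular at $s$, with derivative $\kappa^{(1,0)}(s,s)$.

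We have shown that $S-\theta_S=b^S+\sum_{i=1}^nL_i^S+o_p(R^{1/2})$, where
$$b^S=\sum_\lambda(1-w_{0\lambda})\theta_\lambda-\theta_S,\qquad L_i^S=\sum_\lambda w_{i\lambda}(Z_{i\lambda}-\theta_\lambda)+\Delta_i.\tag{11}$$
The triangle inequality within each subject, together with (8), gives
$$\sum_{i=0}^n\Big\|\sum_\lambda w_{i\lambda}(Z_{i\lambda}-\theta_\lambda)\Big\|_2^2\le C\mathcal N(\Lambda)^2\le CR.$$
The term $i=0$ controls the shrinkage part of $b^S$. The other terms, with (10), control the variance.

This settles (M). In (C) and (D),
$$\tilde\mu^{(1)}\tilde\mu-\mu^{(1)}(s)\mu(t)=\mu(t)\{\tilde\mu^{(1)}-\mu^{(1)}(s)\}+\mu^{(1)}(s)\{\tilde\mu-\mu(t)\}+O_p(R).$$
We therefore define $b_n$ and $L_i$ by combining (11) for $\tilde\kappa^{(1,0)}$, $\tilde\mu^{(1)}$ and $\tilde\mu$ with the coefficients $1$, $-\mu(t)$ and $-\mu^{(1)}(s)$. All bounds above are uniform, and Theorem 1 follows. ∎

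## 7. Proof of Theorem 2

We use the two-point method (Tsybakov, 2009, Theorem 2.2 and Lemma 2.5). Suppose that two laws of the data have Kullback–Leibler divergence at most $1/2$ and targets at distance $2a$. Then every estimator errs by at least $a$ with probability at least $1/4$ under one of them.

Take $f\equiv1$ and $\epsilon\sim N(0,1)$. It suffices to verify the assumptions with some constant in place of $B$. Indeed, multiplying $X$ and $\epsilon$ by a small constant preserves divergences and changes the targets by a constant factor.

Let $c_0>0$ be small, and put
$$\phi_l(u)=\frac{u-s}{h_l}\,\chi\Big(\frac{u-s}{h_l}\Big),\qquad\chi_k(v)=\chi\Big(\frac{v-t}{h_k}\Big).$$
We shall use that a function with bounded norm which vanishes on a fixed neighbourhood of a point is regular there, of every order.

**(a) The mean.** Let $d_l=c_0V_{l0}/R_\mu^{1/2}$ for $l\le J_\mu$. By (1), $d_l\le c_0h_l^{\alpha-1}$. With independent standard normal $\xi_l$, define
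$$g=\sum_{l\le J_\mu}d_lh_l\phi_l,\qquad \Xi=\sum_{l\le J_\mu}h_l^\beta\xi_l\phi_l .$$
Compare $X=\Xi$ with $X=g+\Xi$. Both are admissible by Lemma 3, and $g^{(1)}(s)=c_0R_\mu^{1/2}$.

For subject $i$, the second law arises from the first by shifting Gaussian variables. At levels where the subject is not sparse, shift $\xi_l$ by $d_lh_l^{1-\beta}$. Absorb the remaining terms of $g$ into the noises. By the data processing inequality, the divergence for this subject is at most
$$\frac12\sum_{l\text{ not sparse}}d_l^2h_l^{2-2\beta}+\frac{m_i}2\int\Big(\sum_{l\text{ sparse}}d_lh_l\phi_l\Big)^2\le C\Big(\sum_ld_lc_{il0}^{1/2}\Big)^2 .$$
By Lemma 2(i), the total divergence is at most $Cc_0^2$. This proves the bound in (M).

**(b) The term $R_\mu$ for the covariance.** Let $\zeta$ be a further independent standard normal variable. Compare $X=\zeta+\Xi$ with $X=\zeta(1+g)+\Xi$. Since $g(t)=0$, the targets differ by $c_0R_\mu^{1/2}$. Conditioning on $\zeta$ and applying (a) bounds the divergence by $Cc_0^2$.

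For (3.2), only the covariance $\sum_lh_l^{2\beta}\phi_l(u)\phi_l(v)$ of $\Xi$ needs comment. It vanishes near $(s,t)$ when $s\ne t$. When $s=t$, it is $2\beta$-regular by Lemma 3, and $2\beta\ge\alpha$. This proves the bound in (D), and gives the bound $cR_\mu^{1/2}$ in (C).

**(c) The term $Q_{J_\gamma}$.** Let $s\ne t$, $J=J_\gamma$ and $d_k=c_0V_{Jk}/Q_J^{1/2}$. Take
$$X=h_J^\beta\xi\phi_J+\sum_{k\le J}h_k^\beta\zeta_k\chi_k,$$
with jointly Gaussian standard coefficients. Under the first law they are independent. Under the second, the only nonzero correlations are $\operatorname{Cov}(\xi,\zeta_k)=d_kc_{0Jk}^{1/2}$. The term $i=0$ in Lemma 2(i) shows that these correlations sum to at most $Cc_0\le1/2$. Hence the correlation matrix has all eigenvalues at least $1/2$.

The two covariance functions differ by
$$(\gamma_1-\gamma_0)(u,v)=h_J\sum_kd_k\{\phi_J(u)\chi_k(v)+\chi_k(u)\phi_J(v)\}.\tag{12}$$
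On $\mathcal I_0(s)\times\mathcal I_0(t)$ we have $\gamma_0=0$ and $|\gamma_1|\le c_0Q_J^{1/2}|u-s|$. Within distance $\delta h_J/2$ of $(s,t)$ we have $\gamma_1=c_0Q_J^{1/2}(u-s)$. Since $Q_J^{1/2}\le h_J^{\alpha-1}$, both covariances are $\alpha$-regular at $(s,t)$. The targets differ by $c_0Q_J^{1/2}$, and Lemma 3 gives the regularity of $X$.

Let $\Sigma_0,\Sigma_1$ be the covariance matrices of the responses of subject $i$, given its time points. We have $\Sigma_1\succeq\Sigma_0/2$, and $z-\log(1+z)\le z^2$ for $z\ge-1/2$. The conditional divergence of the second law from the first is thus at most
$$\tfrac12\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F^2\le2\Big(h_J\sum_kd_k|\phi_J|_*|\chi_k|_*\Big)^2 .$$
Here a function is identified with its vector of values at the time points, and $|v|_*^2=v^\top\Sigma_0^{-1}v$.

The matrix $\Sigma_0$ dominates the identity and each of its rank-one summands. Therefore
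$$|\phi_J|_*^2\le\min\Big\{h_J^{-2\beta},\sum_j\phi_J^2(T_{ij})\Big\},\qquad|\chi_k|_*^2\le\min\Big\{h_k^{-2\beta},\sum_j\chi_k^2(T_{ij})\Big\}.$$
In each minimum, use the sum if the subject is sparse at that level, and the constant otherwise. The supports are disjoint, so a product of the two sums has no diagonal terms. This gives $E(|\phi_J|_*^2|\chi_k|_*^2)\le Ca_{iJ}a_{ik}$. By Minkowski's inequality and Lemma 2(i), the total divergence is at most
$$C\sum_i\Big(\sum_kd_kc_{iJk}^{1/2}\Big)^2\le Cc_0^2 .$$
Since $\max(R_\mu,Q_J)\ge R_\gamma/2$, the bound in (C) follows.

**(d) Global smoothness.** Let $(\alpha,\beta)=(3,3/2)$. The second and third derivatives of the $\phi_l$ are supported on nonoverlapping dyadic annuli, and likewise for the $\chi_k$. Every third partial derivative differentiates some variable at least twice. Hence, at any point, at most one summand contributes to a third derivative of
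$$g,\qquad\sum_lh_l^3\phi_l(u)\phi_l(v)\qquad\text{or}\qquad\sum_kh_k^3\chi_k(u)\chi_k(v),$$
and that summand is bounded by $C$. Since $g$ is bounded, its lower derivatives are bounded too, which handles $\{1+g(u)\}\{1+g(v)\}$. The third derivatives of (12) are at most $Ch_J^{-2}Q_J^{1/2}\le C$. The last assertion of Theorem 2 follows. ∎

## 8. Proof of Theorem 3

**(i)** Put $\pi_{i\lambda}=\min(a_{il},1)\min(a_{ik},1)$. Since $\max(a_{il},1)\le a_{0l}$, we have $w_{i\lambda}/\pi_{i\lambda}\le w_{0\lambda}$. Lemma 1 gives
$$\sum_{i=1}^n\|w_{i\lambda}(Z_{i\lambda}-\theta_\lambda)\|_q^q\le CV_\lambda^{q/2}\sum_{i=1}^nw_{i\lambda}\Big(\frac{w_{i\lambda}}{\pi_{i\lambda}}\Big)^{q/2-1}\le CV_\lambda^{q/2}w_{0\lambda}^{q/2-1}.$$
By (10), the $\Delta_i$ obey the same bound with $\lambda=(J,0)$. By (2) and the hypothesis, all the $w_{0\lambda}$ that occur are $O(h_J^\varepsilon)$ for some $\varepsilon>0$. Minkowski's inequality and (6) now yield
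$$\Big(\sum_iE|L_i|^q\Big)^{1/q}\le C(J+1)h_J^{\varepsilon(1/2-1/q)}R^{1/2}=o(R^{1/2}).$$
Lyapunov's theorem and Theorem 1 prove (i).

**(ii)** Constants may now depend on the law, and $n$ is large.

*Step 1: $\Gamma_n\ge c/n$.* Write $E(L_i\mid X_i)=\ell_i(X_i)$, and evaluate all the $\ell_i$ at one copy of $X$. By (11), $\sum_i\ell_i(X)$ is a centered combination of the variables $\langle\psi_l,X\rangle$, $\langle\varphi_k,X\rangle$ and their products. Each carries a factor $1-w_{0\lambda}$, and these factors tend to one uniformly.

The term with index $(l,k)$ has $L^2$ norm at most $Ch_l^{\beta-1}h_k^\beta$, which is summable. Telescoping therefore gives $\sum_i\ell_i(X)\to\Psi-E\Psi$ in $L^2$. Hence
$$\{\operatorname{Var}(\Psi)\}^{1/2}-o(1)\le\sum_i\|\ell_i(X)\|_2\le(n\Gamma_n)^{1/2}.$$

*Step 2: orthogonality.* For $l'<l$, the function $\psi_{l'}$ is a polynomial of degree at most $D$ on the support of $\psi_l$. Thus $\langle\psi_l,\psi_{l'}\rangle=0$ by (3). On $\mathcal I_{l-1}\setminus\mathcal I_l$ we have $\psi_l=-K^1_{l-1}$. Equivalence of norms on polynomials then gives $\langle\psi_l,\psi_l\rangle\ge ch_l^{-3}$, which also holds for $l=0$. In the same way, the $\varphi_k$ are orthogonal and $\langle\varphi_k,\varphi_k\rangle\ge ch_k^{-1}$.

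*Step 3: the mean.* Let $p_l$ be the sum of $w_{il0}$ over subjects sparse at level $l$. Then
$$\frac{V_{l0}}{V_{l-1,0}}=4\sum_{i=0}^nw_{il0}\frac{a_{i,l-1}}{a_{il}}\le4^{1-\beta}+8p_l .$$
Since $\beta>1$ and $V_{l-1,0}\le CV_{l0}$, summation gives
$$\sum_{l\le J}V_{l0}\le\frac Cn+C\sum_{l\le J}p_lV_{l0}.\tag{13}$$
In (M), condition on the curves and the time points. Step 2 yields
$$\Gamma_n\ge c\sum_{l\le J}\sum_{i=1}^n\frac{w_{il0}^2}{m_ih_l^3}\ge c\sum_{l\le J}p_lV_{l0}.$$
Together with Step 1 and (13), this shows that $R_\mu\le C\Gamma_n$.

*Step 4: the covariance.* Given $X_i$ and the time points, $L_i$ is a multilinear polynomial of degree two in the noises. Its homogeneous parts are uncorrelated.

For $k\le l$, let $p_{lk}$ be the sum of $w_{ilk}$ over subjects sparse at level $k$. The quadratic part, Step 2 and the disjointness of the two windows give
$$\Gamma_n\ge c\sum_{l,k\le J}\sum_{i=1}^n\frac{w_{ilk}^2}{m_i^2h_l^3h_k}\ge c\sum_{k\le l\le J}p_{lk}V_{lk}.\tag{14}$$
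As in Step 3, $V_{Jk}/V_{J,k-1}\le4^{-\beta}+2p_{Jk}$. Summing and using (14) gives $Q_J\le CV_{J0}+C\Gamma_n$. By (1), $R_\gamma\le\sum_{l\le J}V_{l0}+CQ_J$. Therefore (13) and Step 1 imply
$$R_\gamma\le C\Gamma_n+C\sum_{l\le J}p_lV_{l0}.\tag{15}$$

Now consider the linear part. Given $X_i$ and $T_{ij}=u\in\mathcal I_0(s)$, the coefficient of $\epsilon_{ij}$ has conditional mean
$$\frac1{m_i}\sum_l\psi_l(u)\Big\{\sum_kw_{ilk}\langle\varphi_k,X_i\rangle-\mu(t)w_{il0}\Big\}.$$
Put $F_k=\langle\varphi_k,\Phi\rangle$, so that $\|F_k\|_2\le Ch_k^\beta$. Jensen's inequality and Step 2 give
$$\Gamma_n\ge c\sum_{l\le J}\sum_{i=1}^n\frac1{m_ih_l^3}\Big\|\sum_{k\le J}w_{ilk}F_k\Big\|_2^2 .$$
Let $r_{lk}$ be the sum of $w_{ilk}$ over subjects sparse at level $l$. These subjects satisfy $\sum m_ih_l^3\le1/V_{l0}$. The Cauchy–Schwarz inequality thus gives
$$\sum_{l\le J}V_{l0}\Big\|\sum_{k\le J}r_{lk}F_k\Big\|_2^2\le C\Gamma_n.\tag{16}$$

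Fix $k_0$, and let $k\le k_0\le l$. The probability vectors $(w_{ilk})_i$ and $(w_{il0})_i$ are proportional on the subjects that are not sparse at level $k_0$. Each gives mass at most $C_{k_0}p_{lk_0}$ to the other subjects. Hence $|r_{lk}-p_l|\le C_{k_0}p_{lk_0}$. For $k>k_0$, we use $|r_{lk}-p_l|\le1$.

Because $\operatorname{Var}(\Psi)>0$, we have $\|\sum_{k\le J}F_k\|_2^2\to\gamma(t,t)>0$. So for $k_0\le l\le J$,
$$p_l\le C\Big\|\sum_{k\le J}r_{lk}F_k\Big\|_2+C_{k_0}p_{lk_0}+Ch_{k_0}^\beta .$$
Multiply by $V_{l0}$ and sum over these $l$, using (14), (16) and $V_{l0}\le C_{k_0}V_{lk_0}$. The levels $l<k_0$ contribute at most $C_{k_0}/n$ to the sum in (15). We obtain
$$R_\gamma\le C_{k_0}\Gamma_n+C(\Gamma_nR_\gamma)^{1/2}+Ch_{k_0}^\beta R_\gamma ,$$
where $C$ does not depend on $k_0$. Taking $k_0$ large gives $R_\gamma\le C'\Gamma_n$, and Theorem 3 follows. ∎

## 9. Proofs of Corollaries 1 and 2

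**Proof of Corollary 1.** By (2), for large $n$ and $l\le J_\mu$,
$$V_{l0}\asymp\frac{h_l^{2\beta-2}}n+\frac1{nmh_l^3}.$$
Then (1) gives $h_{J_\mu}\asymp n^{-1/(2\alpha-2\beta)}+(nm)^{-1/(2\alpha+1)}$. Summing geometric series gives $R_\mu\asymp n^{-1}+h_{J_\mu}^{2\alpha-2}$.

Next let $J=J_\gamma$, $h=h_J$, $y_k=hh_k$ and $h^*=(nm^2)^{-\bar\beta/\{\alpha(2\bar\beta+1)\}}$. Expanding $1/(a_{iJ}a_{ik})$ and using the fictitious subject, we find for $k\le J$ that
$$h^2V_{Jk}\le Ch_k^{2\beta}\Big(\frac{h^{2\beta}}n+\frac1{nmh}\Big)+\min\Big(y_k^{2\beta},\frac1{nm^2y_k}\Big).$$
The minima sum to at most $C\min\{(nm^2)^{-2\beta/(2\beta+1)},(nm^2h^2)^{-1}\}$. Since $h^2Q_J\asymp h^{2\alpha}$, this shows that $h\le C(h_{J_\mu}+h^*)$.

Conversely, for all $k\le J$,
$$h^{-2\alpha}\le(h^2V_{Jk})^{-1}\le y_k^{-2\bar\beta}+nm^2y_k.$$
Since $1<\alpha/\bar\beta\le2$, for large $n$ we can choose $k$ with $2h^{\alpha/\bar\beta}\le y_k<4h^{\alpha/\bar\beta}$. The first term on the right is then at most $h^{-2\alpha}/2$, which forces $h\ge ch^*$. The formula for $R_\gamma$ follows from (1). ∎

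**Proof of Corollary 2.** (i) Fix $h\in(0,1]$. For $h_l\ge h$,
$$c_{il0}^{-1}\le\frac{h_l^{2\beta-2}+(h/h_l)^3}{\min(1,m_ih^3)}.$$
These levels contribute at most $C/N_\mu(h)$ to $R_\mu$. By (1), the other levels contribute at most $Ch^{2\alpha-2}$. Hence $R_\mu\le C\bar R_\mu\le C\bar R_\gamma$.

Let $J=J_\gamma$. If $h_J\le h$, then $Q_J\le h^{2\alpha-2}$. Otherwise, for $k\le J$,
$$c_{iJk}^{-1}\le\Big(1+\frac1{m_ih^3}\Big)\Big(h_k^{2\beta}+\frac1{m_ih_k}\Big)\le\frac{2(h_k^{2\beta}+h/h_k)}{\min(1,m_ih^3,m_i^2h^4)},$$
and so $Q_J\le C/N_\gamma(h)$.

(ii) Put $h_*=n_1^{-1/(2\alpha-2\beta)}$ and $y_*=(n_1/n)^{1/(2\beta+1)}$. The condition on $\vartheta$ gives $h_*\le Cy_*$. For $h_l,h_k\ge ch_*$,
$$(h_l^2V_{lk})^{-1}\asymp nh_lh_k+n_1(h_lh_k)^{-2\beta}.$$
At $h_l\asymp h_*$, this gives $V_{l0}\asymp Q_l\asymp h_*^{2\alpha-2}$. The geometric growth noted before (1) then implies $h_{J_\mu}\asymp h_{J_\gamma}\asymp h_*$. Consequently,
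$$R_\gamma\asymp R_\mu\asymp\sum_{l\le J_\mu}\frac1{nh_l^3+n_1h_l^{2-2\beta}}\asymp\frac1{ny_*^3},$$
which is the stated rate. The bounds on the benchmarks follow from $N_\mu(h)\le2nh^3+n_1$ and $N_\gamma(h)\le4nh^4+n_1$. ∎
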